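# A Short Proof of Rational Patient Stability for Quasi-Strict Uniform RCE Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He (2020) show that in a finite signaling game, every quasi-strict uniform rationality-compatible equilibrium (uRCE) is path-equivalent to a rationally patiently stable profile. That is, for suitable priors its outcome is a limit of steady states of a society of patient, long-lived Bayesian learners. We give a shorter proof of this theorem under the same hypotheses. We choose the receivers' prior so that prior counts plus expected observations always lie in a cone on which every best response deters deviation. One application of Chebyshev's inequality then controls off-path play, however rarely or often senders experiment. A direct estimate handles the senders, and a single invariant set yields the steady states. Beyond elementary probability, the proof uses only the Gittins index theorem and Brouwer's fixed point theorem.

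JEL classification codes: C72, C73, D83

## 1 Introduction

An equilibrium of a signaling game is often sustained by the receiver's response to signals that nobody is supposed to send. When players learn, inexperienced senders do try these signals, so the equilibrium can persist only if it survives the evidence that their trials generate. Fudenberg and He (2020), henceforth FH, give a sufficient condition for this when agents know one another's payoffs. Their main result, Theorem 2, says that every quasi-strict uRCE of a finite signaling game is path-equivalent to a rationally patiently stable profile. This paper gives a simpler proof of that result. Like FH, we construct Dirichlet priors and find steady states as fixed points. The simplification comes from three changes.

The first concerns the receivers, who may see an off-path signal never, a few times, or many times. FH build a prior that strongly favors the more compatible type in each strictly ranked pair. They control the posterior odds pair by pair, with separate arguments for scarce and abundant data, and prove another lemma for on-path signals. We instead treat the counts of all types as one vector. The compatibility restrictions define a convex cone. Once counts are divided by population shares, both the expected data and the main part of our prior lie in this cone, and hence so does their sum. Sampling noise is of the order of the square root of that sum. A large prior count therefore makes the relative error small for every amount of data. The same variance bound covers on-path signals.

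The second concerns the senders. FH use a confident prior, three lemmas from Fudenberg and Levine (2006), and five classes of exceptional histories. We exclude a single event, that the equilibrium signal ever looks bad. We then count uses of any other signal by trial number instead of by age, which reduces the problem to a weak law of large numbers.

The third concerns the fixed point. FH construct a shrinking sequence of invariant sets of strategy profiles, using an estimate that the senders' error is no larger than the bound on the receivers' error. We compose the two populations' responses and use one fixed set of sender strategies. The composite map converges uniformly to a constant on this set, so the two errors never need to be compared.

### 1.1 Related Literature

Steady-state learning with patient agents goes back to Fudenberg and Levine (1993). Fudenberg and Levine (2006) support a given outcome by choosing priors and applying a fixed point theorem, and FH adapt this method to signaling games. Clark, Fudenberg, and He (2022) construct supporting priors for a different family of games. We know of no proof of FH's theorem other than the original one.

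Our Lemma 1, which says that more compatible types send a signal more often, is not new. It is essentially FH's Lemma 1, whose proof they omit. The index representation and coupling behind it are due to Fudenberg and He (2018), and we give the argument in full. Bounding the Gittins index by the posterior mean and standard deviation is an idea from Brezzi and Lai (2000). We prove the version we need.

Fudenberg, He, and Imhof (2017) show that Bayesian estimates of a rare event have small relative error once its expected count is large. Our receiver estimate applies this principle with prior counts included, so that it needs no lower bound on the event's frequency. Fudenberg and He (2026) compute limiting off-path beliefs when senders consider all responses possible and the planning horizon is comparable to the lifetime. They too compare indices with a threshold just below the equilibrium payoff, and they bound receivers' errors by the inverse square root of an expected count. They need sharp asymptotics for experimentation frequencies, which play no role here.

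## 2 Uniform RCE in Signaling Games

The definitions in this section and the next are those of FH.

### 2.1 Notation

The sets of types $\Theta$, signals $S$, and actions $A$ are finite. Type $\theta$ has probability $\lambda(\theta)>0$. The sender ("she") gets $u_1(\theta,s,a)$ and the receiver ("he") gets $u_2(\theta,s,a)$. Payoffs extend linearly to mixed actions. Behavior strategies are written $\pi_1(s|\theta)$ and $\pi_2(a|s)$. We view $\pi_1(s|\cdot)$ as a vector in $\mathbb R^\Theta$, and $\|\cdot\|$ is always the maximum norm.

For $P\subseteq\Delta(\Theta)$, let $\mathrm{BR}(P,s)$ be the set of actions that are optimal after $s$ for some belief in $P$, and put $A_s=\mathrm{BR}(\Delta(\Theta),s)$. Let $S_\theta$ be the set of signals that are optimal for $\theta$ against some receiver strategy, and put $\Theta_s=\{\theta:s\in S_\theta\}$. The sets of *rational* strategies are $\Pi_1^\bullet=\prod_\theta\Delta(S_\theta)$ and $\Pi_2^\bullet=\prod_s\Delta(A_s)$.

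### 2.2 Quasi-Strict uRCE

**Definition 1.** Write $\theta'\succsim_s\theta''$ if $s$ is the unique best response of $\theta'$ to every $\pi_2\in\Pi_2^\bullet$ against which it is a best response of $\theta''$. Let

$$\hat P(s)=\Big\{p\in\Delta(\Theta_s):\ \frac{p(\theta')}{\lambda(\theta')}\ge\frac{p(\theta'')}{\lambda(\theta'')}\ \text{ whenever }\theta'\succsim_s\theta''\Big\}.$$

**Definition 2.** A Nash equilibrium $\pi^*$ is a *quasi-strict uRCE* if:

(a) each type $\theta$ has a unique best response $s_\theta$ to $\pi_2^*$, whose payoff we denote by $v_\theta$;

(b) after each on-path signal $s$, the receiver has a unique best response $a_s$ to his Bayesian posterior;

(c) $u_1(\theta,s,a)<v_\theta$ for all types $\theta$, off-path signals $s$, and actions $a\in\mathrm{BR}(\hat P(s),s)$.

A profile $\pi$ is *path-equivalent* to $\pi^*$ if $\pi_1=\pi_1^*$ and $\pi_2(a_s|s)=1$ for every on-path $s$.

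## 3 Steady-State Learning

### 3.1 Learning by Individual Agents

A unit mass of receivers and a mass $\lambda(\theta)$ of senders of each type are randomly matched every period. Agents survive each period with probability $\gamma<1$ and are otherwise replaced by newborns. They have discount factor $\delta<1$, so they maximize expected payoffs discounted by $\beta=\delta\gamma$. After a match, both agents observe its type, signal, and action.

Each agent regards the other population's strategy as constant and unknown. Senders of all types share a prior $g_1$ on $\Pi_2^\bullet$, and receivers have a prior $g_2$ on $\Pi_1^\bullet$. The pair $g$ is *regular* if:

- $g_1$ is independent across signals, with a density that is continuous and positive on the relative interior;
- $g_2$ is independent across types, and each marginal density is a Dirichlet density times a uniformly continuous function bounded away from zero.

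In particular, products of Dirichlet distributions are regular.

For each $(g,\delta,\gamma)$, fix deterministic optimal policies, with ties broken arbitrarily. A receiver's action after $s$ always belongs to $A_s$. His actions do not affect what he learns, so he best responds to his posterior mean $\hat\pi_1$ of the senders' strategy.

### 3.2 Aggregate Responses and Rational Patient Stability

A share $(1-\gamma)\gamma^t$ of each population has age $t$. The *aggregate responses* to fixed rational strategies are therefore

$$\begin{aligned}
\mathscr R_1[\pi_2](s|\theta)&=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_2}(\text{a type }\theta\text{ sender of age }t\text{ sends }s),\\
\mathscr R_2[\pi_1](a|s)&=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_1}(\text{a receiver of age }t\text{ would answer }s\text{ with }a).
\end{aligned}\tag{1}$$

Each probability is a polynomial in the opposing strategy and the series converge uniformly, so both maps are continuous.

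**Definition 3.** A profile $\pi$ is a *steady state* if $\pi_1=\mathscr R_1[\pi_2]$ and $\pi_2=\mathscr R_2[\pi_1]$. It is *$\delta$-stable under $g$* if it is a limit of steady states for $(g,\delta,\gamma_k)$ with $\gamma_k\to1$. It is *rationally patiently stable* if, for some regular $g$, it is a limit of profiles that are $\delta_k$-stable under $g$ with $\delta_k\to1$.

## 4 Sufficiency of Quasi-Strict uRCE

**Theorem 1** (FH, Theorem 2). *Every quasi-strict uRCE is path-equivalent to a rationally patiently stable profile.*

Fix a quasi-strict uRCE $\pi^*$, normalize $u_1$ to take values in $[0,1]$, and take $\delta,\gamma\in(0,1)$ throughout. This section constructs the priors and states three lemmas. The Appendix proves the lemmas and then the theorem.

### 4.1 Deterrent Actions and the Priors

Let $T_s\subseteq\Theta_s$ be the set of types for which $s$ is a best response to some *rational* receiver strategy. Define the closed convex cone

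$$C_s=\{x\in\mathbb R_+^\Theta:\ x_\theta=0\text{ for }\theta\notin T_s,\ \text{ and }x_{\theta'}\ge x_{\theta''}\text{ whenever }\theta'\succsim_s\theta''\}.$$

By Definition 1, the indicator vector $\mathbf 1_{T_s}$ belongs to $C_s$. Also, for each nonzero $x\in C_s$, the belief proportional to $(\lambda(\theta)x_\theta)_\theta$ belongs to $\hat P(s)$. Hence the following subsets of $A_s$ are nonempty:

$$D_s=\begin{cases}\{a_s\}&\text{if }s\text{ is on path},\\ \mathrm{BR}(\hat P(s),s)&\text{if }s\text{ is off path and }T_s\ne\varnothing,\\ A_s&\text{if }s\text{ is off path and }T_s=\varnothing.\end{cases}$$

**The sender's margin.** Take any receiver strategy that picks an action in $D_s$ after each $s$. It is rational, so no signal of the third kind is a best response to it. By Definition 2(a) and (c), any signal $s\ne s_\theta$ of the first two kinds pays type $\theta$ less than $v_\theta$. Thus $s_\theta$ is the unique best response of $\theta$.

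This has two consequences. First, $\theta\in T_{s_\theta}$, and $\theta'\succsim_{s_\theta}\theta$ implies $s_{\theta'}=s_\theta$. So $\pi_1^*(s|\cdot)\in C_s$ for every $s$. Second, there is $\eta\in(0,1)$ such that

$$u_1(\theta,s,a)\le v_\theta-3\eta\qquad\text{for all }\theta,\ s\ne s_\theta,\ a\in D_s.\tag{2}$$

**The receiver's margin.** Let $O_s$ be the set of $y\in\mathbb R^\Theta$ for which every action maximizing $\sum_\theta\lambda(\theta)y_\theta u_2(\theta,s,a)$ lies in $D_s$. A receiver with $\hat\pi_1(s|\cdot)\in O_s$ answers $s$ with an action in $D_s$.

The set $O_s$ is open and invariant under positive scaling. For on-path $s$, it contains the unit vector $\pi_1^*(s|\cdot)$. For off-path $s$, it contains the compact set of unit vectors in $C_s$. So there is $\xi\in(0,1)$ such that

$$\|y-x\|\le3\xi\|x\|\ \Longrightarrow\ y\in O_s,\tag{3}$$

where $x=\pi_1^*(s|\cdot)$ if $s$ is on path, and $x$ is any nonzero element of $C_s$ if $s$ is off path.

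**The priors.** Put

$$L=\frac{|A|}{\eta},\qquad M=\frac{2}{\eta\xi^2}\sum_\theta\frac1{\lambda(\theta)}.$$

Both priors are products of Dirichlet distributions, and neither depends on $\delta$ or $\gamma$.

- The senders' prior on $\Delta(A_s)$ has every parameter equal to $1$, except that $a_s$ has parameter $L$ when $s$ is on path. The prior mean probability of $a_s$ is then at least $1-\eta$.
- The receivers' prior on $\Delta(S_\theta)$ has parameters $\alpha_{\theta s}=M\lambda(\theta)$ if $\theta\in T_s$, and $\alpha_{\theta s}=\lambda(\theta)$ if $\theta\in\Theta_s\setminus T_s$. We set $\alpha_{\theta s}=0$ for $s\notin S_\theta$.

We look for steady states whose sender strategy lies in

$$K=\{\pi_1\in\Pi_1^\bullet:\ \|\pi_1-\pi_1^*\|\le\xi\ \text{ and }\ \pi_1(s|\cdot)\in C_s\text{ for all }s\}.$$

This set is compact and convex, and it contains $\pi_1^*$.

### 4.2 The Aggregate Sender Response

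**Lemma 1.** *For every $\pi_2\in\Pi_2^\bullet$ and every $s$, we have $\mathscr R_1[\pi_2](s|\cdot)\in C_s$.*

The reason is that a Gittins index equals the payoff against some mixture of actions in $A_s$. The static comparison in Definition 1 therefore applies to indices too.

**Lemma 2.** *For each $\delta$ there is a constant $c$ with the following property. Suppose $\pi_2\in\Pi_2^\bullet$ satisfies $\pi_2(D_s|s)\ge1-\eta$ for all $s$, and $\pi_2(a_s|s)\ge1-\epsilon$ for all on-path $s$, where $\epsilon\in[0,1]$. Then for all $\gamma$, $\theta$, and $s\ne s_\theta$,*

$$\mathscr R_1[\pi_2](s|\theta)\ \le\ \sum_{n\ge1}(2\epsilon^\eta)^n+c\,(1-\gamma)\sum_{n\ge0}\frac{\gamma^n}{\sqrt{n+1}}.$$

The first term accounts for senders who have bad luck with their equilibrium signal, and it vanishes as $\epsilon\to0$. The second accounts for everyone else's experiments, and it vanishes as $\gamma\to1$.

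### 4.3 The Aggregate Receiver Response

**Lemma 3.** *For each on-path $s$, we have $\mathscr R_2[\pi_1](a_s|s)\to1$ as $\gamma\to1$, uniformly over $\pi_1\in K$. Moreover, for all $\gamma$ close enough to $1$, we have $\mathscr R_2[\pi_1](D_s|s)\ge1-\eta$ for all $s$ and all $\pi_1\in K$.*

The idea is that an old receiver's estimate $\hat\pi_1(s|\cdot)$ is nearly proportional to $x=M\mathbf 1_{T_s}+t\,\pi_1(s|\cdot)$, where $t$ is his age. This vector lies in $C_s$, and the relative sampling error is of order $\|x\|^{-1/2}\le M^{-1/2}$. It does not matter which of the two summands is larger.

Together, the lemmas show that $\mathscr R_1\circ\mathscr R_2$ maps all of $K$ to points of $K$ near $\pi_1^*$ when lifetimes are long. Its fixed points give the required steady states.

## 5 Conclusion

FH's sufficiency theorem follows from the ordering of the senders' experiments, one elementary estimate for each population, and a fixed point on a single set. The proof also shows that the priors need less tailoring than in the original construction. Senders may start with uniform priors over the undominated responses to each off-path signal. Receivers need not favor the more compatible types within $T_s$ in their prior counts. As in FH, the argument relies on quasi-strictness, and it does not determine the receivers' limiting play off the path.

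## References

Berry, D. A. and B. Fristedt (1985): *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall.

Brezzi, M. and T. L. Lai (2000): "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica*, 68, 1511–1516.

Clark, D., D. Fudenberg, and K. He (2022): "Observability, Dominance, and Induction in Learning Models," arXiv:2201.00776.

Fudenberg, D. and K. He (2018): "Learning and Type Compatibility in Signaling Games," *Econometrica*, 86, 1215–1255.

Fudenberg, D. and K. He (2020): "Payoff Information and Learning in Signaling Games," *Games and Economic Behavior*, 120, 96–120. arXiv:1709.01024.

Fudenberg, D. and K. He (2026): "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

Fudenberg, D., K. He, and L. A. Imhof (2017): "Bayesian Posteriors for Arbitrarily Rare Events," *Proceedings of the National Academy of Sciences*, 114, 4925–4929.

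Fudenberg, D. and D. K. Levine (1993): "Steady State Learning and Nash Equilibrium," *Econometrica*, 61, 547–573.

Fudenberg, D. and D. K. Levine (2006): "Superstition and Rational Learning," *American Economic Review*, 96, 630–651.

Gittins, J. C. (1979): "Bandit Processes and Dynamic Allocation Indices," *Journal of the Royal Statistical Society, Series B*, 41, 148–177.

## A Appendix

### A.1 The Gittins Index

We use the following classical result (Gittins, 1979; Berry and Fristedt, 1985, Chapter 6).

**Index theorem.** *Consider a Bayesian bandit with finitely many independent arms, bounded rewards, and discount factor $\beta\in(0,1)$. Define the index of an arm with current posterior $\nu$ as*

$$\sup_{\tau\ge1}\ \frac{\mathbb E_\nu\sum_{k<\tau}\beta^kX_k}{\mathbb E_\nu\sum_{k<\tau}\beta^k},$$

*where $X_0,X_1,\dots$ are its future rewards and $\tau$ ranges over stopping times for its observations. A policy is optimal if and only if, almost surely, it always selects an arm of maximal index.*

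A sender faces such a bandit, with one arm per signal. Every finite sequence of responses in $A_s$ has positive prior probability. So she selects a signal of maximal index at every history she can reach against a rational strategy.

Given $\pi_2\in\Pi_2^\bullet$, draw in advance an i.i.d. list of responses from $\pi_2(\cdot|s)$, independently for each $s$. Let the $n$th use of $s$ by a sender of any type be answered by the $n$th entry of that list. This gives each type's play the distribution required in (1). Write $I_\theta(s,n)$ and $\mu_\theta(s,n)$ for type $\theta$'s index and posterior mean payoff from $s$ after the first $n$ entries.

Let $\nu$ be the posterior after these entries, and let $q\sim\nu$ be the unknown response distribution. For a stopping time $\tau\ge 1$, put $W=\sum_{k<\tau}\beta^k$, so that $1\le W\le1/(1-\delta)$. Given $q$, the reward $X_k$ has mean $u_1(\theta,s,q)$ and is independent of the event $\{\tau>k\}$. The numerator in the index is therefore $\mathbb E_\nu[W u_1(\theta,s,q)]$. Hence

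$$I_\theta(s,n)=\max_{\phi\in\Phi(s,n)}u_1(\theta,s,\phi),\tag{4}$$

where $\Phi(s,n)\subseteq\Delta(A_s)$ is the closure of the set of vectors $\mathbb E_\nu[Wq]/\mathbb E_\nu[W]$ as $\tau$ varies. This set does not depend on $\theta$.

Taking $\tau=1$ for the lower bound, and using the range of $W$ for the upper bound, we get

$$0\le I_\theta(s,n)-\mu_\theta(s,n)\le\frac{\mathbb E_\nu|u_1(\theta,s,q)-\mu_\theta(s,n)|}{1-\delta}\le\frac1{(1-\delta)\sqrt{n+1}}.\tag{5}$$

The last step uses the Dirichlet variance formula. If $q$ has mean $\bar q$ and parameter sum $w$, then $\sum_aq(a)f(a)$ has variance $\mathrm{Var}_{\bar q}(f)/(w+1)$. Here $w\ge n$ and $0\le f\le1$.

### A.2 Proof of Lemma 1

Fix the response lists. Describe a sender's position by her *count vector*, which records how often she has used each signal. Its coordinates sum to her age.

Suppose $\theta''$ sends $s$ at count vector $m$, and let $\theta'$ be any type. Define $\tilde\pi_2\in\Pi_2^\bullet$ as follows. After $s$, use a point of $\Phi(s,m_s)$ that is best for $\theta''$. After each $r\ne s$, use a point of $\Phi(r,m_r)$ that is best for $\theta'$. By (4), for every $r\ne s$,

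$$u_1(\theta'',s,\tilde\pi_2(\cdot|s))=I_{\theta''}(s,m_s)\ge I_{\theta''}(r,m_r)\ge u_1(\theta'',r,\tilde\pi_2(\cdot|r)).$$

Thus $\theta''\in T_s$, so types outside $T_s$ never send $s$. Now suppose $\theta'\succsim_s\theta''$. Then for every $r\ne s$,

$$I_{\theta'}(s,m_s)\ge u_1(\theta',s,\tilde\pi_2(\cdot|s))>u_1(\theta',r,\tilde\pi_2(\cdot|r))=I_{\theta'}(r,m_r).\tag{6}$$

Let $m^0\le m^1\le\cdots$ be the count vectors at which $\theta''$ sends $s$, so that $m^j_s=j$. We show by induction on $j$ that $\theta'$ makes her $(j+1)$st use of $s$ at a count vector that is at most $m^j$ in every coordinate.

Type $\theta'$ reaches some vector $n\le m^j$ with $n_s=j$. For $j=0$ this happens at birth, and for $j>0$ it happens just after her $j$th use of $s$, by the induction hypothesis. From then until she next sends $s$, inequality (6) prevents her from sending any $r\ne s$ whose count has reached $m^j_r$. So her count vector stays at most $m^j$. Since it grows every period, she must send $s$, which completes the induction.

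Hence each use of $s$ by $\theta''$ is matched by the corresponding use by $\theta'$ at a weakly earlier age. Weighting ages by $(1-\gamma)\gamma^t$ and averaging over the lists gives $\mathscr R_1[\pi_2](s|\theta')\ge\mathscr R_1[\pi_2](s|\theta'')$. ∎

### A.3 Proof of Lemma 2

Fix $\theta$ and $s\ne s_\theta$, and put $u=u_1(\theta,s,\pi_2(\cdot|s))$. By (2), $u\le v_\theta-2\eta$.

Let $B$ be the event that, for some $n\ge1$, more than $\eta n$ of the first $n$ entries in the list for $s_\theta$ differ from $a_{s_\theta}$. A union bound over $n$ and over the set of such entries gives

$$\mathbb P(B)\le\sum_{n\ge1}2^n\epsilon^{\eta n}.$$

Outside $B$, the posterior mean probability of $a_{s_\theta}$ is always at least $1-\eta$, since it is a weighted average of the prior mean and the empirical frequency. By (5), the index of $s_\theta$ then never falls below $(1-\eta)v_\theta\ge u+\eta$.

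So outside $B$, an $(n+1)$st use of $s$ requires $I_\theta(s,n)\ge u+\eta$. This use occurs at age $n$ or later, so its weight in (1) is at most $(1-\gamma)\gamma^n$. Therefore

$$\mathscr R_1[\pi_2](s|\theta)\le\mathbb P(B)+(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P\big(I_\theta(s,n)\ge u+\eta\big).$$

Let $w\in[1,2L]$ be the sum of the prior parameters for $s$. Then $(w+n)\mu_\theta(s,n)$ equals $w\mu_\theta(s,0)$ plus $n$ independent payoffs in $[0,1]$ with mean $u$. Thus

$$\mathbb E\big(\mu_\theta(s,n)-u\big)^2\le\frac{w^2+n}{(w+n)^2}\le\frac{2L}{n+1}.$$

By Markov's inequality and (5),

$$\mathbb P\big(I_\theta(s,n)\ge u+\eta\big)\le\frac{\mathbb E|I_\theta(s,n)-u|}{\eta}\le\frac{c}{\sqrt{n+1}},\qquad c=\frac1\eta\Big(\sqrt{2L}+\frac1{1-\delta}\Big).\qquad∎$$

### A.4 Proof of Lemma 3

Fix $s$ and $\pi_1\in K$. If $T_s=\varnothing$, then $s$ is off path and $D_s=A_s$, so there is nothing to prove. Assume $T_s\ne\varnothing$.

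Consider a receiver of age $t\ge1$ who has met type $\theta$ in $N_\theta$ matches and has seen her send $s$ in $N_{\theta s}$ of them. Dirichlet updating gives

$$t\,\hat\pi_1(s|\theta)=\kappa_\theta z_\theta,\qquad\text{where}\quad\kappa_\theta=\frac{t\lambda(\theta)}{N_\theta+\sum_r\alpha_{\theta r}},\quad z_\theta=\frac{\alpha_{\theta s}+N_{\theta s}}{\lambda(\theta)}.$$

The law of $\kappa_\theta$ does not depend on $\pi_1$, and $\kappa_\theta\to1$ in probability as $t\to\infty$. Put

$$x=M\mathbf 1_{T_s}+t\,\pi_1(s|\cdot).$$

Then $x\in C_s$ and $1\le M\le\|x\|\le M+t$.

The count $N_{\theta s}$ is binomial with mean $t\lambda(\theta)\pi_1(s|\theta)$. So for $\theta\in T_s$, the variable $z_\theta$ has mean $x_\theta$ and variance at most $x_\theta/\lambda(\theta)$. For $\theta\notin T_s$, we have $x_\theta=N_{\theta s}=0$ and $z_\theta\in\{0,1\}$. Hence for every $\theta$,

$$\mathbb E(z_\theta-x_\theta)^2\le\|x\|/\lambda(\theta).\tag{7}$$

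*Off-path signals.* By (7) and Chebyshev's inequality,

$$\mathbb P\big(\|z-x\|>\xi\|x\|\big)\le\frac1{\xi^2\|x\|}\sum_\theta\frac1{\lambda(\theta)}\le\frac\eta2.$$

If $\|z-x\|\le\xi\|x\|$ and $|\kappa_\theta-1|\le\xi$ for all $\theta$, then

$$\|t\hat\pi_1(s|\cdot)-x\|\le\xi\|z\|+\|z-x\|\le3\xi\|x\|,$$

and (3) shows that the receiver's action lies in $D_s$. So the probability of an action outside $D_s$ is at most $\eta/2+o(1)$ as $t\to\infty$, uniformly on $K$.

*On-path signals.* Dividing (7) by $t^2$ shows that $z/t-\pi_1(s|\cdot)\to0$ in probability, uniformly on $K$. The same then holds for $\hat\pi_1(s|\cdot)-\pi_1(s|\cdot)$. With probability tending uniformly to one, $\hat\pi_1(s|\cdot)$ is therefore within $2\xi$ of $\pi_1^*(s|\cdot)$, and (3) shows that the receiver plays $a_s$.

These bounds do not depend on $\delta$, $\gamma$, or tie-breaking. As $\gamma\to1$, the weight that (1) puts on any finite set of ages vanishes. Both claims follow. ∎

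### A.5 Proof of Theorem 1

Use the regular prior $g$ of Section 4.1, and fix $\delta\in(0,1)$. By Lemma 3, for $\gamma$ close to $1$ every strategy $\mathscr R_2[\pi_1]$ with $\pi_1\in K$ satisfies the hypotheses of Lemma 2, with a common $\epsilon=\epsilon(\gamma)$ that tends to zero. Hence

$$\sup_{\pi_1\in K}\big\|\mathscr R_1[\mathscr R_2[\pi_1]]-\pi_1^*\big\|\longrightarrow0\qquad\text{as }\gamma\to1.\tag{8}$$

By (8) and Lemma 1, the continuous map $\mathscr R_1\circ\mathscr R_2$ sends $K$ into itself for all $\gamma$ close to $1$. Brouwer's theorem gives a fixed point $\pi_1^\gamma\in K$. With $\pi_2^\gamma=\mathscr R_2[\pi_1^\gamma]$, the profile $\pi^\gamma$ is a steady state.

As $\gamma\to1$, we have $\pi_1^\gamma\to\pi_1^*$ by (8), and $\pi_2^\gamma(a_s|s)\to1$ for on-path $s$ by Lemma 3. By compactness, a subsequence of $\pi^\gamma$ converges. Its limit is $\delta$-stable under $g$ and path-equivalent to $\pi^*$.

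The prior $g$ does not depend on $\delta$, and the profiles path-equivalent to $\pi^*$ form a compact set. So along some sequence $\delta_k\to1$, these $\delta_k$-stable profiles converge to a profile that is rationally patiently stable and path-equivalent to $\pi^*$. ∎
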